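# Mean-Field Langevin Actor-Critic: Exponential Critic Accuracy Is Necessary in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of mean-field Langevin policy gradient by Yamamoto et al. (2024) asks for a critic with error $e^{-\Theta(1/\lambda)}$, where $\lambda$ is the regularization strength. We show that, for the continuous-time, infinite-width actor, this order is optimal among guarantees that use only the size of the error and allow arbitrary initial laws.

We construct bandits of dimension $O(1/\lambda)$, with a fixed sinusoidal architecture and realizable value functions. From a near-optimal Gaussian start, an oscillating critic error of uniform size $e^{-c/\lambda}$ costs a constant amount of average return over an exponentially long horizon. Every critic with error $e^{-C/\lambda}$ keeps the same actor near the best network policy. On a second bandit, started from the standard Gaussian, an error of size $e^{-c/\sqrt\lambda}$ costs a constant over the infinite horizon. Both constructions arrange the weights into a reduction gear train that the critic error turns.

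## 1. Introduction

An actor-critic analysis must say how accurate the critic has to be. For natural policy gradient and for lazily trained networks, the known bounds are polynomial in the critic error (Agarwal et al., 2021; Wang et al., 2020).

The mean-field Langevin policy gradient (MFLPG) of Yamamoto et al. (2024) learns features, but its analysis asks for much more. The squared critic error is divided by a log-Sobolev constant $\alpha=e^{-\Theta(1/\lambda)}$, so their Theorem 2 prescribes $1/(\alpha\lambda^{3/2})$ critic iterations. This looks like an artifact of the proof. A fixed critic error in a bandit only perturbs the reward, and one expects errors of mean zero to cancel. We therefore ask:

*Is a polynomially accurate critic enough for a mean-field Langevin actor?*

In the worst case it is not.

**Our Contributions** We work in continuous time and at infinite width, and we compare the return with that of the best network policy. Our bandits have input dimension $O(1/\lambda)$ and use sinusoidal activations. They satisfy Assumptions 1–4 of Yamamoto et al. with constants independent of $\lambda$.

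1. **The exponent $1/\lambda$ is sharp.** From a near-optimal Gaussian law, errors of size $e^{-C/\lambda}$ are harmless at all times. An error of size $e^{-c/\lambda}$ causes a constant average loss over an exponentially long horizon (Corollary 1 and Theorem 2).
2. **The loss can be permanent.** From the standard initialization, an error of size $e^{-c/\sqrt\lambda}$ causes a constant long-run average loss (Theorem 3).

In both cases the error in the policy gradient is fixed in advance, sinusoidal in time, and of mean zero.

The proofs use an exact symmetry. Pairs of weights act as gears, each turning $k$ times faster than the previous one. Turning the whole train changes the objective only through a load on the slowest gear. With $n$ junctions, a torque of order $k^{-n}$ on the fastest gear lifts this load. The work lies in showing that the train neither slips under the noise nor stalls under the mean-field interaction.

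**Related Works** Upper bounds through log-Sobolev inequalities are due to Nitanda et al. (2022), Chizat (2022) and Suzuki et al. (2023). Yang & Wibisono (2022) bound the bias of inexact Langevin dynamics by the squared error over $\alpha$. Lee et al. (2022) and Cao et al. (2026) show that Langevin sampling can fail when the score error is small in $L^p$ of the target. Their errors are large where the target has little mass. Ours are uniformly small, and every Gibbs measure involved is a bounded perturbation of the standard Gaussian.

Several ingredients are borrowed. Exponentially long valleys made by angle multiplication appear in Nesterov's Chebyshev–Rosenbrock function (see Gürbüzbalaban & Overton, 2012). Owen & Horowitz (2021) found exponential sensitivity in nonequilibrium Markov chains, by a different mechanism. Fast oscillations are known to produce Lie-bracket drifts (Kurzweil & Jarník, 1987).

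## 2. Background

We consider MDPs with one state and a fixed discount $\gamma\in(0,1)$. Actions $x$ lie in a compact subset of the unit ball with a reference probability measure $\mu$. The reward satisfies $|r|\le R_r$. Then
$$J_\pi=\pi(r),\qquad Q_\pi=(1-\gamma)r+\gamma J_\pi,\qquad A_\pi=(1-\gamma)(r-J_\pi).$$

**Actor** A neuron with parameter $\theta=(b,a,w)$ computes $h_\theta(x)=R\,\beta(b)\,\sigma(w\cdot x+a)$. A law $\rho$ gives the policy $\pi_\rho\propto e^{-\int h_\theta\,d\rho}\mu$, with return $J[\rho]$. Given critic outputs $Q_t$, MFLPG is
$$d\theta_t=-\Big(\mathbb E_{\pi_t}\big[(Q_t-\pi_t(Q_t))\nabla h_{\theta_t}\big]+\lambda\theta_t\Big)dt+\sqrt{2\lambda}\,dW_t,\tag{1}$$
where $\rho_t$ is the law of $\theta_t$ and $\pi_t=\pi_{\rho_t}$. With the exact critic, this is the Wasserstein gradient flow of
$$\mathcal F[\rho]=-(1-\gamma)J[\rho]+\lambda\,\mathrm{KL}(\rho\|\nu),\qquad \nu=\mathcal N(0,I).$$
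We write $\mathrm{Gap}_t=\sup_\rho J[\rho]-J[\rho_t]$.

**Critic** A critic is *$\delta$-accurate* if $\|Q_t-Q_{\pi_t}\|_{L^2(\pi_t)}\le\delta$ for all $t$. The actor analysis of Yamamoto et al. uses the critic only through this error.

**Assumptions** Their Assumptions 1–4 require:

1. bounded, Lipschitz and smooth $\sigma$ and $\beta$, with $\beta$ odd;
2. bounded rewards;
3. $Q_\pi,A_\pi\in\{\int h_\theta\,d\rho:\mathrm{KL}(\rho\|\nu)\le M\}$ for all $\pi$;
4. bounded concentrability coefficients $\iota$ and $\kappa$.

Their Theorem 2 also assumes $\mathrm{KL}(\nu\|\widehat\rho_t)\le M$, where $\widehat\rho_t\propto\nu\exp(-\mathbb E_{\pi_t}[A_{\pi_t}h_\theta]/\lambda)$. We do not impose this hypothesis, because it yields near-optimality before any training and whatever the critic does.

**Proposition 1.** *Under Assumptions 1–4, at any time when $\mathrm{KL}(\nu\|\widehat\rho_t)\le M$,*
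$$\max_\pi J_\pi-J[\rho_t]\le\kappa\sqrt{2M\lambda}/(1-\gamma).$$

The proof is in Appendix B.1.

## 3. The Gear-Train Bandit

### 3.1. Actions and Rewards

Take $\beta=\frac12\sin$ and $\sigma=-\cos$. Let $\mathsf J_l$ denote the Bessel functions, and let $r_*\approx3.83$ be the minimizer of $\mathsf J_0$ on $[0,\infty)$. Fix a large integer $k\equiv3\pmod4$ and put $q=\mathsf J_k(1)$. Then fix constants
$$1/k\gg\varepsilon\gg\zeta\gg R\gg c_*,$$
each sufficiently small in terms of the earlier ones. Let $R_r$ be a small absolute multiple of $R$, and put $\tau=2\lambda/((1-\gamma)R_rR)$. All statements below are for sufficiently small $\lambda$.

There are gears $j=0,\dots,n$. Those with $j\le j_0$ are *individual*, and the others are *collective*. We use two instances.

- **Bandit I:** $n=\lfloor c_*/\tau\rfloor$ and $j_0=\lceil3\log_2(1/R)\rceil$.
- **Bandit II:** $n=j_0=\lfloor c_*/\sqrt\tau\rfloor$.

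Define masses $p_j$ and scales $L_j$ by
$$p_j=\zeta\Big(2^{-j}+\frac{R^3}n\Big),\qquad \tau L_j^2=\begin{cases}\varepsilon^{3/2}p_j,&j\le j_0,\\ \mathsf J_1(1)\,p_j/8,&j>j_0.\end{cases}$$
Let $\varrho=4/\min_jL_j$. For small $c_*$ we have $\varrho\le R^2$.

An action is $x=(z,x_0,\dots,x_n,x_{\rm pad})\in\mathbb R\times\mathbb C^{n+1}\times\mathbb R^N$, with $N=\lceil1/\tau\rceil$. Its reward is $R_r\ell(x)$, where $\ell=1$ if $z\le0$ and $\ell=-1$ otherwise.

The measure $\mu$ is the following mixture. Signs of $z$ are fair and independent. Unlisted gear coordinates vanish. Angles are uniform unless a density is given.

| Component | Mass | $z$ | Gear coordinates |
|---|---|---|---|
| ring $j\le j_0$ | $p_j$ | $\pm\frac34$ | $x_j=r_*e^{i\psi}/L_j$ |
| ring $j>j_0$ | $p_j/R$ | $0$ | $x_j=e^{i\psi}/(2L_j)$ |
| junction $j\ge1$ | $\varepsilon p_j$ | $\pm\frac14$ | $x_{j-1}=e^{i\psi}/L_{j-1}$, $x_j=e^{i\psi'}/L_j$, density $1+\cos(\psi'-k\psi)$ |
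| load | $q\varepsilon p_0$ | $\pm\frac14$ | $x_0=e^{i\psi}/L_0$, density $1-\cos2\psi$ |
| anchor | the rest, $p_{\rm an}=1-O(\zeta)$ | $\pm\frac14$ | none |

In each component, $x_{\rm pad}$ is independent and uniform on the sphere that makes $|x|^2-z^2=\varrho^2$. The padding serves only to make the value functions exactly realizable. The collective rings have total mass at most $2\zeta R^2$.

### 3.2. The Landscape

Put $\bar h_\theta(x)=\sin b\cos(w\cdot x+a)$ and $\bar h_\rho=\int\bar h_\theta\,d\rho$, so that $\pi_\rho\propto e^{R\bar h_\rho/2}\mu$. The normalized return $\mathcal J[\rho]=\frac2R\pi_\rho(\ell)$ has first variation
$$G_\rho(\theta)=\int\omega_\rho\,\bar h_\theta\,d\mu,\qquad\omega_\rho=(\ell-\pi_\rho(\ell))\frac{d\pi_\rho}{d\mu}=\ell+O(R).$$
With $G(\theta)=\int\ell\,\bar h_\theta\,d\mu$, Taylor expansion gives
$$\mathcal J[\rho]=\int G\,d\rho+O(R).\tag{2}$$

Write the weights of gear $j$ as $w_j=L_jy_j$, with $y_j=r_je^{i\varphi_j}$. The mismatch at junction $j$ is $\Delta_j=\varphi_j-k\varphi_{j-1}$, taken in $(-\pi,\pi]$. For $u=(b,a,w_z)$ let $E_l(u)=\sin b\,\sin a\,\sin(lw_z/4)$. Integrating over the angles gives
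$$G=E_1\Big(\Xi\,p_{\rm an}+\sum_{j=0}^n\Xi\,U_j\Big)+E_3\sum_{j\le j_0}\Xi\,p_j\mathsf J_0(r_*r_j)+G_{\rm col},\tag{3}$$
where
$$U_0=q\varepsilon p_0\big[\mathsf J_0(r_0)+\mathsf J_2(r_0)\cos2\varphi_0\big],$$
$$U_j=\varepsilon p_j\big[\mathsf J_0(r_{j-1})\mathsf J_0(r_j)+\mathsf J_k(r_{j-1})\mathsf J_1(r_j)\cos\Delta_j\big]\quad(j\ge1).$$
Each $\Xi$ is the mean of $\cos(w_{\rm pad}\cdot x_{\rm pad})$ in its component. The term $G_{\rm col}=O(\zeta R^2)$ comes from the collective rings.

Let $\mathcal M=\{u:E_1(u)=1\}$. On this set $E_3=-1$. The anchor holds $u$ near $\mathcal M$, the individual rings hold $r_j$ near $1$, and the junctions hold $\Delta_j$ near $0$. A collective ring acts through the interaction between neurons, and holds the *mean* of $y_j$ near the unit circle.

The train turns along the vector field
$$\xi=\sum_{j=0}^nk^{j-n}\,\partial_{\varphi_j}.$$
Its flow preserves every term of $G$ except the load $U_0$.

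### 3.3. The Ripple Critic

Let $\mu_n$ be the normalized component of ring $n$, and put $\delta_0=k^{-n/6}$. We rescale time by the constant $\lambda/\tau$, which does not affect time averages. The *ripple critic* of frequency $\Omega$ is
$$Q_t=Q_{\pi_t}+(1-\gamma)R_r\,\delta_0\,\ell(x)\cos(3\psi-\Omega t)\,\frac{d\mu_n}{d\pi_t}(x).$$
Its error has $\pi_t$-mean zero and is at most $C\delta_0/p_n$ at every action. With $g(\theta)=\int\ell\,e^{3i\psi}\bar h_\theta\,d\mu_n$, equation (1) becomes
$$d\theta_t=\big(\nabla G_{\rho_t}+B_t-\tau\theta_t\big)dt+\sqrt{2\tau}\,dW_t,\qquad B_t=\delta_0\operatorname{Re}\big(e^{-i\Omega t}\nabla g\big).\tag{4}$$

## 4. Main Results

**Lemma 1** (Admissibility). *Both bandits satisfy Assumptions 1–4 with $M=\log2$, $\iota=1$ and $\kappa=6$.*

The proof is in Appendix B.2. Our loss level is $\Gamma=c_\Gamma R_rR\,q\varepsilon\zeta$, where $c_\Gamma$ is a small absolute constant. It does not depend on $\lambda$.

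### 4.1. Accurate Critics

The following bound is the log-Sobolev argument of Yamamoto et al., with an explicit term for the nonconcavity of $J$.

**Theorem 1** (Sufficient Accuracy). *Consider any bandit, with $|h_\theta|\le R$ and $h_\theta$ smooth and $L_h$-Lipschitz in $\theta$. Let $\alpha=e^{-8R_rR/\lambda}$ and $\mathcal E_t=\mathcal F[\rho_t]-\inf\mathcal F$. For every $\delta$-accurate critic, in the time units of (1),*
$$\mathcal E_t\le e^{-\alpha\lambda t}\mathcal E_0+4(1-\gamma)R_rR^2+\frac{L_h^2\delta^2}{2\alpha\lambda}.$$

**Corollary 1.** *On either bandit, let the critic be $e^{-5R_rR/\lambda}$-accurate. If $\rho_0=\nu$, then $\limsup_t\mathrm{Gap}_t\le\Gamma/100$. If $\rho_0$ is the Gaussian law $\rho^\circ$ of Lemma 2 below, then $\mathrm{Gap}_t\le\Gamma/100$ for all $t$.*

Appendix C contains both proofs. A time-independent critic error $e(x)$ amounts to an exact critic for the reward $r+e/(1-\gamma)$. It therefore adds only $O(\|e\|_\infty)$ to the limiting bound. Exponential amplification requires an error that varies in time.

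### 4.2. The Sharp Exponent

**Theorem 2** (Necessary Accuracy). *There is $c_1>0$, independent of $\lambda$, with the following property. On Bandit I, the ripple critic with $\Omega=k^{-n}$ satisfies $\sup_t\|Q_t-Q_{\pi_t}\|_\infty\le e^{-c_1/\lambda}$. From $\rho_0=\rho^\circ$, with $t_*=3\pi k^{2n}$,*
$$\frac1{t_*}\int_0^{t_*}\mathrm{Gap}_t\,dt\ \ge\ \Gamma.$$

The proof is in Appendix D. It follows that the coefficient of $\delta^2$ in Theorem 1 cannot be replaced by $e^{o(1/\lambda)}$. Otherwise the proof of Corollary 1 would apply to the ripple critic.

### 4.3. Permanent Loss from the Standard Initialization

**Theorem 3** (Permanent Loss). *There is $c_2>0$, independent of $\lambda$, with the following property. On Bandit II, the ripple critic with $\Omega=\delta_0^{-3}$ satisfies $\sup_t\|Q_t-Q_{\pi_t}\|_\infty\le e^{-c_2/\sqrt\lambda}$. From $\rho_0=\nu$,*
$$\liminf_{T\to\infty}\frac1T\int_0^T\mathrm{Gap}_t\,dt\ \ge\ \Gamma.$$

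The proof is in Appendix E. The two exponents reflect the cost of a gear. An individual gear needs a barrier of order $n\tau$ to avoid slipping, so a bounded landscape holds about $\tau^{-1/2}$ of them. A collective gear is a deterministic mean and costs only order $\tau$. Our proof needs collective gears to be engaged at the start, which is why Theorem 2 begins at $\rho^\circ$.

## 5. Conclusion

An analysis of MFLPG that knows only the size of the critic error cannot make do with polynomial accuracy under Assumptions 1–4. Over arbitrary initial laws, the required order is $e^{-\Theta(1/\lambda)}$.

Our critics are constructed, and we do not claim that TD learning produces them. We do not treat finite width or other activations. Whether the exponent in Theorem 3 can be raised to $1/\lambda$ remains open.

## A. Notations

The constants $c$, $C$ and those in $O(\cdot)$ and $\asymp$ are absolute. A constant $c'$ may depend on $k,\varepsilon,\zeta,R$, but not on $c_*$ or $\tau$. The symbol $\mathfrak p$ denotes a quantity at most $\tau^{-C}$ for small $\tau$.

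We write $\mathcal L$ for the generator of (4), and $\mathsf F=-\mathcal J+\tau\,\mathrm{KL}(\cdot\|\nu)$ for the rescaled objective. A solution of (4) is an Ornstein–Uhlenbeck process plus a term of norm at most $C/\tau$. Its moments of fixed order are therefore at most $\mathfrak p$, uniformly in time.

The *regular set* is
$$\mathcal G=\{\operatorname{dist}(u,\mathcal M)\le2\varepsilon,\ |w_{\rm pad}|\le3\sqrt N\}.$$
On it, $|w_{\rm pad}\cdot x_{\rm pad}|$ has mean at most $3\varrho$ in each component, and $E_1$, $-E_3$ and every $\Xi$ equal $1+O(\varepsilon^2)$.

We use the following standard facts about Bessel functions.

- $\mathbb E_\psi e^{il\psi+ir\cos(\psi-\varphi)}=i^l\mathsf J_l(r)e^{il\varphi}$.
- $\mathsf J_l>0$ on $(0,2]$ for $l\ge0$. Also $\mathsf J_3(r_*)>0$, $\mathsf J_1(1)>0.44$ and $(\mathsf J_1(r)/r)'=-\mathsf J_2(r)/r$.
- $\mathsf J_k(r)\asymp q$ for $|r-1|\le1/k$.
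- $\Phi(r)=\mathsf J_0(r_*r)-\mathsf J_0(r_*)\asymp\min\{1,(r-1)^2\}$ for $r\ge0$.

## B. Additional Remarks

### B.1. Proof of Proposition 1

Write $A=A_{\pi_t}$. Since $\beta$ is odd, $\int h_\theta\,d\nu=0$, and $-A=\int h_\theta\,d\rho'$ for some $\rho'$ with $\mathrm{KL}(\rho'\|\nu)\le M$. The Gibbs variational principle gives
$$\mathrm{KL}(\nu\|\widehat\rho_t)=\log\int e^{-\mathbb E_{\pi_t}[Ah_\theta]/\lambda}d\nu\ \ge\ \|A\|_{L^2(\pi_t)}^2/\lambda-M.$$
Thus $\|A\|^2\le2M\lambda$. Finally, $(1-\gamma)(J_{\pi^*}-J_{\pi_t})=\pi^*(A)\le\kappa\|A\|$. ∎

### B.2. Proof of Lemma 1

Assumptions 1 and 2 are immediate, and $\iota=1$ because there is one state. The policy $\mu(\cdot\mid\ell=1)$ is optimal, and its density with respect to $\pi_t$ is at most $2e^R\le6$.

The five functions $e_z(u)=\sin b\cos(a+w_zz)$, for $z\in\{0,\pm\frac14,\pm\frac34\}$, are linearly independent and have $\nu$-mean zero. For $\rho=(1+\sum_zt_ze_z)\nu$,
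$$\int h_\theta(x)\,d\rho=-\tfrac R2e^{-\varrho^2/2}\sum_{z'}t_{z'}\langle e_z,e_{z'}\rangle_\nu .$$
The Gram matrix is invertible. So every function of $z$ bounded by $cR$ is obtained with $\sum|t_z|\le1$, and hence with $\mathrm{KL}(\rho\|\nu)\le\log2$. Both $Q_\pi$ and $A_\pi$ are functions of $z$ bounded by $2R_r$. ∎

### B.3. Properties of the Train

**Lemma 2** (Optimum).

*(a) There is a Gaussian law $\rho^\circ$ with $\int G\,d\rho^\circ-\tau\mathrm{KL}(\rho^\circ\|\nu)\ge\sup G-C(\varepsilon^{3/2}\zeta+R)$.*

*(b) If $\theta\in\mathcal G$ and $|r_0-1|\le1/k$, then $\sup G-G(\theta)\ge c\,q\varepsilon\zeta\,(1-\cos2\varphi_0)$.*

*Proof.* Let $G^0$ be (3) with every $\Xi=1$ and without $G_{\rm col}$. Then $\sup G^0=1-O(\zeta)$. By periodicity and oddness, we may maximize it over $b=a=\pi/2$ and $|w_z-2\pi|\le C\sqrt\zeta$.

Moving an individual radius to $1$ gains at least $cp_j\Phi(r_j)$ and loses at most $C\varepsilon p_j$. So we may take $|r_j-1|\le C\sqrt\varepsilon$. Setting all collective radii to $1$ costs $O(R)$. All Bessel factors in the $U_j$ are then positive, so zero angles are optimal. Call the resulting point $(u^\circ,y^\circ)$.

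Next we check that the padding does not help. Put $d=\min\{1,\varrho^2|w_{\rm pad}|^2/N\}$. Every component has $1-\Xi\le2d$. The anchor has $|\Xi|\le1-cd$, because $\sqrt N$ times a coordinate of a uniform unit vector has density at least $c$ on $[-1,1]$. If $d\ge1/4$ or $E_1\le1/2$, then $G\le1-c$. Otherwise $G-G_{\rm col}-G^0\le-cd+C\zeta d\le0$. Hence $\sup G\le G^0(u^\circ,y^\circ)+CR$.

Define $\rho^\circ$ by independent coordinates
$$u\sim\mathcal N(u^\circ,\tau I),\qquad w_j\sim\mathcal N(L_jy_j^\circ,I),\qquad w_{\rm pad}\sim\mathcal N(0,I).$$
The fluctuations cost $O(\varrho+\sqrt\tau)$. Moreover, $\tau\mathrm{KL}(\rho^\circ\|\nu)\le\sum_j\tau L_j^2+o(1)\le C(\varepsilon^{3/2}\zeta+R)$. This proves (a).

For (b), follow the flow of $\xi$ until $\varphi_0=0$. Only the load changes. ∎

**Lemma 3** (Torque). *If $\rho$ has finite Fisher information and second moment at most $\mathfrak p$, then*
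$$\Big|\int\xi\cdot\big(\nabla G_\rho-\tau\theta-\tau\nabla\log\rho\big)\,d\rho\Big|\le\mathfrak p\,k^{-n}.$$

*Proof.* The last two terms contribute zero, because $\xi\cdot\theta=0$ and $\nabla\cdot\xi=0$. The first is the derivative of
$$\mathcal J=\frac2R\,\frac{\int\ell\,e^{R\bar h_\rho/2}d\mu}{\int e^{R\bar h_\rho/2}d\mu}$$
when $\rho$ is rotated along $\xi$. Rotating the weights is the same as rotating the actions backwards. Every component of $\mu$ except the load is invariant under this rotation. Load actions move at speed $k^{-n}/L_0$, and $\bar h_\rho$ is $\mathfrak p$-Lipschitz in $x$. ∎

**Lemma 4** (Restoring Forces). *The following hold on $\mathcal G$.*

*(a) If $u^*\in\mathcal M$, $\tau|u^*|\le\varepsilon^2$ and $H=|u-u^*|\in[\varepsilon/8,2\varepsilon]$, then $\mathcal LH\le-H/20+C\varepsilon^2$.*

*(b) For $j\le j_0$,*
$$\mathcal Lr_j=\frac{p_j}{L_j^2}\Big[-\Phi'(r_j)-\varepsilon^{3/2}r_j+\frac{\tau}{p_jr_j}+O(\varepsilon)\Big].$$

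*(c) If $1\le j\le j_0$ and $|r_i-1|\le1/k$ for all gears $i\in\{j-2,j-1,j\}$, then*
$$\mathcal L\Delta_j=\Lambda_j|\nabla\Delta_j|^2\big[-\sin\Delta_j+O(1/k)\big],\qquad\Lambda_j\asymp q\varepsilon p_j.$$

*Proof.* The field $B_t$ is smaller than any power of $\tau$ and is absorbed in the errors.

For (a), $\nabla_uG_\rho=\nabla E_1+O(\zeta)$, and $E_1$ has Hessian $-\operatorname{diag}(1,1,\frac1{16})$ on $\mathcal M$.

For (b), ring $j$ contributes $p_j(-\Phi'+O(\varepsilon^2+R))$ to $\partial_{r_j}G_\rho$. The other components involving gear $j$ have mass $O(\varepsilon p_j)$.

For (c), angles are harmonic and unaffected by weight decay. So $\mathcal L\varphi_i=T_i/(L_ir_i)^2$, where $T_i$ is the torque on gear $i$. Let $\Lambda_j$ be the coefficient of $\cos\Delta_j$ in (3). Junction $j+1$ exerts torque $O(k\Lambda_j)$ on gear $j$. Junction $j-1$, or the load, exerts $O(\Lambda_j)$ on gear $j-1$. The difference $G_\rho-G$ exerts $O(Rp_j)=O(\Lambda_j)$. Thus
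$$T_j=-\Lambda_j\sin\Delta_j+O(k\Lambda_j),\qquad T_{j-1}=k\Lambda_j\sin\Delta_j+O(\Lambda_j).\tag{5}$$
The claim follows from $L_j\asymp L_{j-1}$ and $|\nabla\Delta_j|^2=(L_jr_j)^{-2}+k^2(L_{j-1}r_{j-1})^{-2}$. ∎

## C. Proofs of Theorem 1 and Corollary 1

We have $|\mathbb E_\pi[A_\pi h_\theta]|\le2R_rR$. The Gaussian log-Sobolev inequality and the bounded-perturbation lemma of Holley & Stroock (1987) give $\mathrm{KL}(\rho_t\|\widehat\rho_t)\le\mathrm I(\rho_t\|\widehat\rho_t)/(2\alpha)$, where $\mathrm I$ is the relative Fisher information. The critic changes the drift by at most $L_h\delta$. By Young's inequality,
$$\dot{\mathcal E}_t\le-\tfrac{\lambda^2}2\mathrm I(\rho_t\|\widehat\rho_t)+\tfrac12L_h^2\delta^2\le-\alpha\lambda^2\,\mathrm{KL}(\rho_t\|\widehat\rho_t)+\tfrac12L_h^2\delta^2.$$
For every $\rho'$, the Gibbs variational principle gives
$$\lambda\mathrm{KL}(\rho_t\|\widehat\rho_t)\ge\int\mathbb E_{\pi_t}[A_{\pi_t}h_\theta]\,d(\rho_t-\rho')+\lambda\mathrm{KL}(\rho_t\|\nu)-\lambda\mathrm{KL}(\rho'\|\nu).$$

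Let $f=\int h_\theta\,d(\rho'-\rho_t)$. Along the segment from $\rho_t$ to $\rho'$, the second derivative of $J$ is $\mathbb E_\pi[(r-J_\pi)(f-\pi(f))^2]$, which is at most $8R_rR^2$ in absolute value. Hence $\lambda\mathrm{KL}(\rho_t\|\widehat\rho_t)\ge\mathcal E_t-4(1-\gamma)R_rR^2$. Grönwall's inequality proves Theorem 1.

For the corollary, put $d_0=\mathcal F[\rho^\circ]+(1-\gamma)\sup_\rho J[\rho]$. By (2) and Lemma 2(a),
$$d_0\le C(1-\gamma)R_rR(\varepsilon^{3/2}\zeta+R).$$
We have $(1-\gamma)\mathrm{Gap}_t\le\mathcal E_t+d_0$, and $\mathcal E_0\le d_0$ when $\rho_0=\rho^\circ$. The critic term tends to zero with $\lambda$. Since $\varepsilon^{3/2}\zeta+R\ll q\varepsilon\zeta$, both claims follow. ∎

## D. Proof of Theorem 2

The error bound follows from $C\delta_0/p_n\le\mathfrak p\,k^{-n/6}$.

### D.1. Forces on the Bias and the Collective Gears

On $\mathcal G$ we claim that
$$\partial_aG_\rho=(1+O(\varepsilon))\cos a+O(R\zeta+\varrho).\tag{6}$$
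Indeed, $G-G_{\rm col}$ is proportional to $\sin a$. Outside the anchor, replacing $\ell$ by $\omega_\rho$ costs $O(R\zeta)$. Since $\int\omega_\rho\,d\mu=0$, the $\omega_\rho$-masses of the two halves of the anchor are opposite up to $O(R\zeta)$. So the anchor's contribution is also proportional to $\sin a$, up to the stated error. This proves (6).

Let gear $j$ be collective. Put $e=e^{i\psi}$ and $S(\psi)=\int\sin(y_j\cdot e/2)\,d\rho$. Let $\mathcal G'=\mathcal G\cap\{|b-\frac\pi2|\le\varepsilon,\ |a-\frac\pi2|\le\varepsilon^2R\}$. Suppose that $\theta\in\mathcal G'$ and $\rho(\mathcal G')=1-o(1)$. On ring $j$, with errors averaged over the padding,
$$\bar h_\rho=-S+O(\varepsilon^2),\qquad\nabla_{y_j}\bar h_\theta=-\tfrac12\sin b\,\cos(y_j\cdot e/2)\,e+O(\varepsilon^2R).$$
On this ring, $\omega_\rho$ is a scalar $1+O(R)$ times $1+R\bar h_\rho/2+O(R^2)$. Since $\mathbb E_\psi[\cos(y_j\cdot e/2)e]=0$, the ring and the weight decay together give $y_j$ the drift $\tau(F(y_j)+O(\varepsilon^2))$, where
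$$F(y)=-y+\frac2{\mathsf J_1(1)}\,\mathbb E_\psi\big[S(\psi)\cos(y\cdot e/2)\,e\big].\tag{7}$$
The junctions add $L_j^{-2}[\nabla_{y_j}(U_j+U_{j+1})+O(\varepsilon^2p_j)]=O(\varepsilon\tau)$, with $U_{n+1}=0$.

If $\int|y_j|\,d\rho\le1.1$, the second term of (7) has Lipschitz constant at most $1.1/(4\mathsf J_1(1))<2/3$. Then
$$(y-y')\cdot(F(y)-F(y'))\le-|y-y'|^2/3.\tag{8}$$

### D.2. The Train Stays Engaged

For a collective gear, let $\bar y_j=\mathbb Ey_j$, with continuous argument $\bar\varphi_j$. Let $t_1\le t_*$ be maximal such that, on $[0,t_1]$,
$$\big||\bar y_j|-1\big|\le\tfrac1k,\quad\operatorname{Var}y_j\le C_0\varepsilon^2\quad(j>j_0),\qquad|\bar\varphi_j-k\bar\varphi_{j-1}|\le1\quad(j>j_0+1).\tag{9}$$
Here $C_0$ is a large absolute constant. These inequalities are strict at time $0$.

Put $u^*=(\frac\pi2,\frac\pi2,2\pi)$, and consider the following quantities along one path.

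| Quantity | Band | Source of the inward drift |
|---|---|---|
| $\lvert u-u^*\rvert$ | $[\varepsilon/2,\varepsilon]$ | Lemma 4(a) |
| $\lvert a-\pi/2\rvert$ | $[\varepsilon^2R/2,\varepsilon^2R]$ | (6) |
| $\lvert w_{\rm pad}\rvert/\sqrt N$ | $[2,3]$ | weight decay; the other force is $O(\varrho/\sqrt N)$ |
| $\lvert r_j-1\rvert$, $j\le j_0$ | $[\frac1{2k},\frac1k]$ | Lemma 4(b) |
| $\lvert\Delta_j\rvert$, $j\le j_0+1$ | $[\frac12,1]$ | Lemma 4(c) |
| $\lvert y_{j_0+1}-\bar y_{j_0+1}\rvert$ | $[\frac1{20},\frac1{10}]$ | (8) |

Lemma 4(c) extends to $j=j_0+1$ here. The collective angle has drift $O(\tau)$, which is negligible beside $\Lambda_j|\nabla\Delta_j|^2\ge cqk^2\varepsilon^{-1/2}\tau$.

With probability $1-e^{-c'/\tau}$, every quantity starts below its band. Stop when one of them reaches the top of its band. Before then, within each band, the drift is at most $-c'/\tau$ times the rate of quadratic variation. By Lemma 7, the probability of stopping before $t_1$ is at most $\mathfrak p\,t_*e^{-c'/\tau}$. This is $o(1)$ for small $c_*$. Call the remaining paths *good*.

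We now show that $t_1=t_*$. Apart from weight decay, the drift of a collective $y_j$ is always $O(\tau/R)$, so the other paths contribute negligibly. By (8),
$$\tfrac d{dt}\operatorname{Var}y_j\le\tau\Big[-\tfrac23\operatorname{Var}y_j+C\varepsilon\sqrt{\operatorname{Var}y_j}+4L_j^{-2}\Big].$$
This is negative when the variance equals $C_0\varepsilon^2$.

Expand (7) and $S$ about the mean. The first-order terms vanish, so
$$\mathbb EF(y_j)=-\bar y_j+\frac{\mathsf J_1(|\bar y_j|)}{\mathsf J_1(1)}\,\frac{\bar y_j}{|\bar y_j|}+O(\varepsilon^2).$$
The main term is radial. At $|\bar y_j|=1\pm1/k$ it points towards the unit circle with size at least $c/k$, which exceeds the junction forces.

Replacing collective variables by their means changes the junction torques by $O(\varepsilon^2p_j)=O(q\varepsilon p_j)$. Therefore $\dot{\bar\varphi}_i=T_i/(L_i|\bar y_i|)^2$, where for $j>j_0+1$ the torques satisfy (5) with $\Delta_j$ replaced by $\bar\varphi_j-k\bar\varphi_{j-1}$. As in Lemma 4(c), this mismatch moves inward at $\pm1$.

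All boundaries in (9) are strictly repelling, so $t_1=t_*$.

### D.3. The Train Follows the Ripple

On Bandit I, $g=\sin b\,\sin a\ \Xi\,\mathsf J_3(r_n/2)e^{3i\varphi_n}$. Hence
$$g_t:=\int g\,d\rho_t=\mathsf J_3(|\bar y_n|/2)\,e^{3i\bar\varphi_n}+O(\varepsilon).$$
So $|g_t|\ge c$, and its continuous argument $\Theta_t$ stays within $1$ of $3\bar\varphi_n$. Put $\Psi_t=\Theta_t-\Omega t$.

Let $V=\nabla G_{\rho_t}+B_t-\tau\theta-\tau\nabla\log\rho_t$ be the velocity field, and let $D=\int|V|^2d\rho_t$. Since $\xi\cdot\nabla g=3ig$, we have $\int\xi\cdot B_t\,d\rho_t=-3\delta_0|g_t|\sin\Psi_t$. Lemma 3, Cauchy–Schwarz and $\Omega=k^{-n}$ give
$$\delta_0|\sin\Psi_t|\le\mathfrak p(\sqrt D+\Omega).\tag{10}$$
The energy identity then gives
$$\frac d{dt}\Big(\mathsf F[\rho_t]-\delta_0\operatorname{Re}(e^{-i\Omega t}g_t)\Big)=-D-\delta_0\Omega|g_t|\sin\Psi_t\le-\frac D2+\mathfrak p\,\Omega^2.$$
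The bracket is bounded below and is initially $O(1)$. Since $\Omega^2t_*=3\pi$, we get $\int_0^{t_*}D\,dt\le\mathfrak p$.

Also $|\dot\Psi|\le C\sqrt D+\Omega$. Together with (10), for $t\le t_*$,
$$\Big|\int_0^t\sin^2\Psi\,d\Psi\Big|\le\frac{\mathfrak p}{\delta_0}\int_0^{t_*}(D+\Omega^2)\,ds\le\frac{\mathfrak p}{\delta_0}.$$
The left side is $|\Psi_t|/2+O(1)$, so $\Psi_t=o(k^n)$.

Summing the mismatches along the train shows that, on good paths,
$$\varphi_0(t)=k^{-n}\Theta_t/3+O(1/k)=\pi t/t_*+O(1/k).$$
The time average of $\mathbb E[\mathbf 1_{\rm good}(1-\cos2\varphi_0)]$ is therefore at least $1/2$. By Lemma 2(b) and (2), the average gap is at least $\frac12R_rR(cq\varepsilon\zeta-CR)\ge\Gamma$. ∎

## E. Proof of Theorem 3

The error bound follows as in Appendix D. Put $L=L_n$ and $\eta=\delta_0^2/(2\Omega)=\delta_0^5/2$. Then $\Omega^{-2}=k^{-n}=\delta_0^6$, which is negligible beside $\eta/\mathfrak p$.

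### E.1. Averaging the Ripple

Let $K$ be the triangular probability kernel of half-width $2\pi/\Omega$. For $t\ge2$, write $\langle Y\rangle=\int K(s-t)Y_s\,ds$ and $\tilde\rho_t=\langle\rho\rangle$. Let $g=g_1+ig_2$, and define
$$v=\eta\big(\nabla^2g_2\nabla g_1-\nabla^2g_1\nabla g_2\big).$$

**Lemma 5.** *We have $\partial_t\tilde\rho=-\nabla\cdot(\tilde\rho V)$, where*
$$V=\nabla G_{\tilde\rho}-\tau\theta-\tau\nabla\log\tilde\rho+v+\mathrm{err},\qquad\|\mathrm{err}\|_{L^2(\tilde\rho)}\le\mathfrak p\,\Omega^{-2}.$$
*Moreover, $|v|\le C\eta/L$ and $\xi\cdot v\ge2\eta|\nabla g|^2$.*

*Proof.* Call a family $Y_s$ *tame* if $\int|Y_s|^2/\rho_s\le\mathfrak p$ for all $s\ge1$. By Lemma 9, derivatives of $\rho_s$ up to order five are tame, even with coefficients of polynomial growth. We measure averaged quantities in $L^2(1/\tilde\rho)$. By Cauchy–Schwarz, integrating a tame family against a kernel bounded by $\varkappa K$ gives norm at most $\varkappa\mathfrak p$.

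The Fourier transform of $K$ has double zeros at the nonzero multiples of $\Omega$. For $l=\pm1,\pm2$ and $m=1,2$, the $m$-th antiderivative of $K(s-t)e^{il\Omega s}$ is therefore supported in the window and bounded by $C\Omega^{-m}K$. Integration by parts gives
$$\langle e^{il\Omega s}Y_s\rangle=O(\mathfrak p\Omega^{-m})\quad\text{whenever }\partial_s^mY_s\text{ is tame}.\tag{11}$$

*The interaction.* The field $\nabla G_\rho$ is a smooth function of $\bar h_\rho\in L^\infty(\mu)$, and $\|\partial_s\bar h_{\rho_s}\|_\infty\le\mathfrak p$. Taylor expansion gives $\langle\nabla G_\rho\rangle=\nabla G_{\tilde\rho}+O(\mathfrak p\Omega^{-2})$ uniformly. The antiderivative of $K\cdot(\nabla G_{\rho_s}-\langle\nabla G_\rho\rangle)$ is bounded by $\mathfrak p\Omega^{-2}K$. Integrating by parts once, we get
$$\langle\rho\nabla G_\rho\rangle=\tilde\rho\,\nabla G_{\tilde\rho}+O(\mathfrak p\Omega^{-2}).$$

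*The ripple.* Let $\hat B_s=\frac{\delta_0}\Omega(\sin(\Omega s)\nabla g_1-\cos(\Omega s)\nabla g_2)$, so that $\partial_s\hat B=B$. For $\rho^\sharp=\rho+\nabla\cdot(\rho\hat B)$, the Fokker–Planck equation gives
$$\partial_s\rho^\sharp=\tau\Delta\rho-\nabla\cdot\big(\rho(\nabla G_\rho-\tau\theta)\big)+\nabla\cdot(\hat B\,\partial_s\rho).$$
Thus $\partial_s^2\rho^\sharp$ is tame, since the factor $\Omega$ in $\partial_s^2\rho$ is cancelled by $\hat B$. Apply (11) with $m=2$ to $\rho^\sharp$, and with $m=1$ to the second harmonics of $B\,\nabla\cdot(\rho\hat B)$. This gives
$$\langle\rho B\rangle=\eta\big[\nabla g_1\,\nabla\cdot(\tilde\rho\nabla g_2)-\nabla g_2\,\nabla\cdot(\tilde\rho\nabla g_1)\big]+O(\mathfrak p\Omega^{-2}).$$
The main term differs from $\tilde\rho v$ by the divergence of an antisymmetric matrix field, which does not affect $\partial_t\tilde\rho$. This proves the first claim.

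*The field $v$.* On Bandit II, $g=g_0e^{3i\varphi_n}$ with the real amplitude
$$g_0=-\sin b\,\cos a\,\sin(3w_z/4)\,\Xi\,\mathsf J_3(r_*r_n).$$
We have $v=\eta\operatorname{Im}(\nabla^2g\,\overline{\nabla g})$. Its components outside gear $n$ vanish, because $g_0$ is real and independent of $\varphi_n$. Each remaining component contains a derivative in $w_n$, which gives a factor $C/L$.

Finally, differentiating $\xi\cdot\nabla g=3ig$ gives
$$\xi\cdot v/\eta=3|\nabla g|^2-2\,(\nabla\xi\,\nabla g_1)\cdot\nabla g_2 .$$
The antisymmetric matrix $\nabla\xi$ has norm $1$, so the right side is at least $2|\nabla g|^2$. ∎

Choose $T_i\to\infty$ along which the average gap tends to its lower limit. Write $[\![f]\!]$ for the limit of $T_i^{-1}\int_2^{T_i}\!\int f\,d\tilde\rho_t\,dt$ along a fixed nonprincipal ultrafilter. For time-independent $f$ of polynomial growth, using $\rho_t$ gives the same value.

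We have $\frac d{dt}\mathsf F[\tilde\rho]=-\int V\cdot(V-v-\mathrm{err})\,d\tilde\rho$, and $\mathsf F$ is bounded below. Therefore
$$[\![|V|^2]\!]^{1/2}\le C\eta/L.\tag{12}$$

### E.2. Slips Are Rare

Let $\chi_*$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. Put $\mathcal M'=\{u^*\in\mathcal M:\tau|u^*|\le\varepsilon^2\}$, and define
$$\chi_u=\sum_{u^*\in\mathcal M'}\chi_*\Big(\frac{|u-u^*|}\varepsilon\Big),\qquad\chi_j=\chi_*(k(r_j-1)),\qquad\chi=\chi_u\prod_{j=0}^n\chi_j\prod_{j=1}^n\chi_*(\Delta_j).$$

**Lemma 6.** $[\![\mathbf 1\{\chi_u>0,\ \chi<1\}]\!]\le k^{-8n}$.

*Proof.* The weight $w_{\rm pad}$ is a standard Gaussian plus a term of norm at most $C\varrho\sqrt N$. So $|w_{\rm pad}|>3\sqrt N$ has probability at most $e^{-N/2}$.

For each test function $F$ below, $\mathbb EF(\theta_t)$ is bounded in time. Hence $\mathbb E\mathcal LF$ has time average zero. We bound the contributions of exceptional sets by Cauchy–Schwarz and the derivative bounds of Lemma 8.

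*The variable $u$.* Apply Lemma 8 with $(h_1,h_2,h_3)=(\varepsilon/4,\varepsilon/2,2\varepsilon)$, $Z=H^2/80$ and $\vartheta=\tau$. Let $F=f(|u-u^*|)-f(2\varepsilon)$ within distance $2\varepsilon$ of each $u^*\in\mathcal M'$, and let $F=0$ elsewhere. Lemma 4(a) supplies the drift condition. The exceptional padding costs at most $\mathfrak pe^{C\varepsilon^2/\tau-N/4}$. Therefore
$$[\![\mathbf 1\{0<\chi_u<1\}]\!]\le e^{-c\varepsilon^2/\tau}.\tag{13}$$

*Radii.* For $r_j=1\pm H$, take $\vartheta=\tau/p_j$, $h_2=1/(2k)$ and
$$Z_\pm(H)=\Phi(1\pm H)+\tfrac12\varepsilon^{3/2}H^2-C_1\varepsilon H.$$
On the inner side, $h_3=1$, and the Itô term has the favorable sign. On the outer side, $h_3=\infty$, and we hold $Z_+$ constant beyond $5\varepsilon^{-3/2}$, where the bracket in Lemma 4(b) is below $-1$. For large $C_1$, Lemma 4(b) gives the drift condition with margin $\varepsilon$.

Since $Z_\pm\ge\Phi(1\pm H)-C\sqrt\varepsilon$, a small $h_1$ gives a gap $c_k>0$ that depends only on $k$. Take $F=\chi_uf_\pm(|r_j-1|)$. The exponential factor in its derivatives is at most $e^{C\varepsilon^{-3/2}\zeta/\tau}$, which (13) absorbs for small $\zeta$. Therefore
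$$[\![\mathbf 1\{\chi_u>0,\ \chi_j<1\}]\!]\le\mathfrak p\,e^{-c_kp_j/(2\tau)}.\tag{14}$$

*Junctions.* Take $\vartheta=\tau/(q\varepsilon p_j)$, $(h_1,h_2,h_3)=(\frac14,\frac12,\pi)$ and $Z=c(1-\cos H)-C_2H/k$. Let $F=\chi_u\chi_{j-1}\chi_jf(|\Delta_j|)$. Lemma 4(c) applies outside the exceptional padding, the set in (13), and the sets in (14) for gears $j-2,j-1,j$. These bounds absorb the factor $e^{Cq\varepsilon p_j/\tau}$. Hence
$$[\![\mathbf 1\{\chi_u>0,\ |\Delta_j|\ge\tfrac12\}]\!]\le\mathfrak p\,e^{-cq\varepsilon p_j/\tau}.$$

Finally, $p_j/\tau\ge\zeta R^3n/c_*^2$. A union bound proves the lemma for small $c_*$. ∎

### E.3. The Train Turns

By (2), it suffices to prove $[\![\sup G-G]\!]\ge c\,q\varepsilon\zeta$. We may therefore assume $[\![\sup G-G]\!]\le\zeta$.

**Most neurons have $\chi=1$.** The assumption gives $[\![1-E_1]\!]\le C\zeta$. So the set $\{\operatorname{dist}(u,\mathcal M)>\zeta^{1/4}\}$ has average mass at most $C\sqrt\zeta$.

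Put $F_u=\nabla_uG_{\tilde\rho}-\tau u$. By (12), $[\![|F_u-\tau\nabla_u\log\tilde\rho|^2]\!]=o(1)$. Pairing this field with $F_u$ and integrating by parts gives $[\![|F_u|^2]\!]\le o(1)+C\tau$. On $\mathcal G$, within $\zeta^{1/4}$ of $\mathcal M\setminus\mathcal M'$, we have $|F_u|\ge\varepsilon^2/2$. That region therefore has mass $o(1)$. With Lemma 6,
$$[\![\mathbf 1\{\chi<1\}]\!]\le C\sqrt\zeta.\tag{15}$$

**The gears turn in ratio.** Define $\mathcal W_j=[\![\chi\,V\cdot\nabla\varphi_j]\!]$. For bounded smooth $F$, the continuity equation gives $[\![V\cdot\nabla F]\!]=0$. Lemma 6 and (12) give $[\![|V||\nabla\chi|]\!]\le\mathfrak pk^{-4n}$. Taking $F=\chi\Delta_j$ for each $j$ yields
$$\mathcal W_j=k^{j-n}\mathcal W_n+O(\mathfrak pk^{-4n}).\tag{16}$$
On the support of $\chi$, put $\hat\varphi=\varphi_0+\sum_{j\ge1}k^{-j}\Delta_j$. Then $|\hat\varphi-\varphi_0|\le2/k$ and $\nabla\hat\varphi=k^{-n}\nabla\varphi_n$. Taking $F=\chi\sin2\hat\varphi$ yields
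$$[\![\chi\cos(2\hat\varphi)\,V\cdot\nabla\varphi_n]\!]=O(\mathfrak pk^{-3n}).\tag{17}$$

**The fastest gear turns.** On $\mathcal G\cap\{\chi=1\}$ we have $|\partial_ag|\ge c$. Lemmas 3 and 5, with (15), give $[\![\xi\cdot V]\!]\ge c\eta$.

We compare $\xi=\sum_jk^{j-n}L_j^2r_j^2\nabla\varphi_j$ with $X=\sum_jk^{j-n}L_j^2\nabla\varphi_j$. The force on $w_j$ is $O(p_j/L_j)$, so $\mathbb Er_j^4\le C\varepsilon^{-6}$. Also $L_j^2\le2^{n-j}L^2$. By (15),
$$[\![|\xi-\chi X|^2]\!]\le CL^2\big(k^{-2}+\varepsilon^{-3}\zeta^{1/4}\big).$$
Together with (12), this gives $[\![\chi X\cdot V]\!]\ge c\eta$. By (16), the left side equals $\mathcal W_n\sum_jk^{2(j-n)}L_j^2+o(\eta)$. Hence $\mathcal W_n\ge c\eta/L^2$.

**The slowest gear is misaligned.** By (17), Cauchy–Schwarz and (12),
$$\frac{c\eta}{L^2}\le[\![\chi(1-\cos2\hat\varphi)\,V\cdot\nabla\varphi_n]\!]\le\frac{C\eta}{L^2}\,[\![\chi(1-\cos2\hat\varphi)]\!]^{1/2}.$$
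Both constants are absolute. For large $k$, it follows that $[\![\chi(1-\cos2\varphi_0)]\!]\ge c$. Lemma 2(b) completes the proof. ∎

## F. Auxiliary Lemmas

**Lemma 7** (Exit Bound). *Let a continuous process $H$ start below $h_1$. Suppose that, up to a stopping time and while $H\in[h_1,h_2]$, it is an Itô process with quadratic variation rate $s_t^2\le\mathfrak p$ and drift at most $-\varkappa s_t^2$, where $1\le\varkappa\le\mathfrak p$. Then the stopped process reaches $h_2$ by time $t$ with probability at most $\mathfrak p\,t\,e^{-\varkappa(h_2-h_1)/2}$.*

*Proof.* Let $h$ be the midpoint of the band. Multiply $e^{\varkappa(H-h)}$ by a smooth nondecreasing cutoff that rises from $0$ at $h_1$ to $1$ at $h$. The product has drift at most $\mathfrak p$ below $h$, and nonpositive drift above $h$. Apply optional stopping. ∎

**Lemma 8** (Lyapunov Function). *Let $0<h_1<h_2<h_3\le\infty$ and $\varkappa>0$. Let $Z$ be bounded and Lipschitz on $[0,h_3]$, with gap $d=\inf_{H\ge h_2}Z-\sup_{H\le h_1}Z>0$. For small $\vartheta$ there is a nondecreasing $f\in C^{1,1}$ such that:*

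- *$f=0$ on $[0,h_1/2]$, and $f'(h_3)=0$ if $h_3<\infty$;*
- *$|f'|+|f''|\le e^{2\operatorname{osc}(Z)/\vartheta}$;*
- *for almost every $H$ and every number $B\le-Z'(H)-\varkappa$,*
$$\vartheta f''(H)+Bf'(H)\le e^{-d/(2\vartheta)}-\mathbf 1\{H\ge h_2\}.$$

*Proof.* Let $\phi$ be piecewise linear, with $\phi=0$ on $[0,h_1/2]$, $\phi(h_1)=1$ and $\phi(h_3)=0$. If $h_3=\infty$, keep $\phi=1$ beyond $h_1$. Put $z_0=\inf_{H\ge h_2}Z$ and $f'=K_0\vartheta^{-1}\phi\,e^{(Z-z_0)/\vartheta}$. Then
$$\vartheta f''+Bf'\le K_0\,e^{(Z-z_0)/\vartheta}\big(\phi'-\varkappa\phi/\vartheta\big).$$
Beyond $h_1$, the last factor is at most $-1/K_0$ for a suitable constant $K_0$. Below $h_1$, the exponential is at most $e^{-d/\vartheta}$. ∎

The condition $f'(h_3)=0$ makes the test functions of Lemma 6 locally $C^{1,1}$. This suffices, because $\rho_t$ has a density.

**Lemma 9** (Derivatives of the Density). *For $t\ge1$ and $m\le5$, the law of (4) satisfies $\int|\nabla^m\rho_t/\rho_t|^4\,d\rho_t\le\mathfrak p$.*

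*Proof.* We use the standard shift argument (see Wang, 2014). Let $\mathsf b_s$ be the drift of (4). Its spatial derivatives of each positive order are bounded. For a vector $e$ and $s\in[t-1,t]$, put
$$\mathsf u_s^e=\frac{e+\mathsf b_s(\theta_s)-\mathsf b_s(\theta_s+(s-t+1)e)}{\sqrt{2\tau}},\qquad\mathsf M^e=\exp\Big(-\int_{t-1}^t\mathsf u^e\cdot dW-\frac12\int_{t-1}^t|\mathsf u^e|^2ds\Big).$$
Girsanov's theorem gives $\mathbb Ef(\theta_t-e)=\mathbb E[f(\theta_t)\mathsf M^e]$. Differentiating at $e=0$ shows that
$$\frac{\nabla^m\rho_t}{\rho_t}(\theta_t)=\mathbb E\big[\nabla_e^m\mathsf M^e|_{e=0}\ \big|\ \theta_t\big].$$
Each entry of $\nabla_e^m\mathsf M^e|_{e=0}$ is a fixed polynomial in stochastic and ordinary integrals whose integrands are bounded by $\mathfrak p$. The dimension is also at most $\mathfrak p$. The Burkholder–Davis–Gundy and Jensen inequalities give the claim. ∎
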